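\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\Mod}{\mathbf{Mod}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bool}{\mathsf{B}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\cond}{\mathsf{if}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\enc}{\mathsf{in}}
\newcommand{\dec}{\mathsf{out}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

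\title{\bf On finite axiomatizability of fixed point identities of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The identities of fixed point operations have no finite basis in the
language of cartesian categories. We consider the simply typed lambda
calculus with fixed points and if-then-else, interpreted over stratified
complete lattices, and in particular over complete lattices with monotonic
or continuous functions. We prove that every recursively enumerable set of
identities of bounded order, with a bounded number of type variables,
follows by equational logic from a single identity of the same calculus
which is valid in exactly the same interpretations. If only finitely many
types and variables occur in the set, then if-then-else is not needed.
As applications, we obtain finite equational axiomatizations of the
equivalence of first-order recursion schemes, and of the identities of
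propositional logic programs with negation under the infinite valued
semantics. The axioms use if-then-else and types of higher order.
\end{abstract}

\section{Introduction}

Most of the fixed point operations used in computer science obey the same
identities in the language of cartesian categories, namely those of
iteration categories \cite{BEbook}. \'Esik \cite{Es} showed that this is
also true of the stratified least fixed point operation of \cite{ER},
which applies to certain non-monotonic functions and underlies the infinite
valued semantics of logic programs with negation \cite{CER,RW}. He also
constructed cartesian closed categories (ccc's) of stratified complete
lattices and established in them the abstraction identity of \cite{BEccc}.
The purpose of such results is to allow reasoning about recursive programs
by calculation alone. This raises the question of how much of this
reasoning can be based on \emph{finitely many} valid identities.

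The classical answers are negative. There is no finite equational basis for
regular languages \cite{Conway}, or for iteration categories
\cite{BEnf,EsAut}. Sewell \cite{Sewell} proved a similar result for finite
state processes, for axioms written as lambda terms with first-order
variables. Finite systems are usually obtained by admitting an induction
rule. When suprema and residuation are available, the least pre-fixed
point rule can in turn be replaced by identities \cite{EsRes,Pratt}.
Less is known about recursion at function types. Equivalence of
first-order recursion schemes is decidable by S\'enizergues' theorem
\cite{Courcelle78,Sen}, but the complete deduction systems behind this
theorem have rules that go beyond equational logic. For schemes of order
four, equivalence has recently been shown to be undecidable \cite{XS}.

Our aim is to show that, for a large class of sets of identities, the only
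obstacle to a finite axiomatization is the obvious one: the consequences of
a finite set of axioms are recursively enumerable (r.e.). We work in the
language of ccc's with a fixed point operation, that is, in the simply typed
$\lambda Y$-calculus, possibly with finitely many further constants. As in
\cite{BEccc,Es}, an identity may contain type variables ranging over all
objects. The interpretations are taken in the ccc's of \cite{Es}. We prove
two theorems.

First, suppose that $E$ is an r.e.\ set of identities in which only
finitely many types and variables occur. Then $E$ follows from a single
identity which is valid in the same interpretations as $E$
(Theorem~\ref{thm-width}). Second, when the calculus has if-then-else, the
same conclusion holds for every r.e.\ set in which the order of the types
and the number of type variables are bounded (Theorem~\ref{thm-order}). Here
the number of variables, the arities of functions and the sizes of systems
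of recursive equations are unrestricted. It follows that finitely many valid
identities suffice to derive all equivalences between first-order recursion
schemes. We know of no earlier axiomatization of this kind. In general our
axioms have higher order than the identities that they axiomatize, and they
are large.

These results are in the tradition of Higman's embedding theorem
\cite{Higman}, and of the theorems of Kleene, Craig and Vaught \cite{CV} and
of Bergstra and Tucker \cite{BT}. There, a finite presentation is obtained
by introducing new symbols whose meaning depends on the theory to be
presented. Here the language and the models are fixed in advance. In the
untyped lambda calculus one can pack an r.e.\ sequence of terms into a single
term by means of a self-interpreter, cf.\ \cite[Chapter 8]{Barendregt}. In
the $\lambda Y$-calculus, however, a term can test only ultimately periodic
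properties of Church numerals, as one sees in a finite model. We therefore
let the two sides of the axiom list \emph{all} candidate identities, in such
a way that a false candidate contributes the same term to both sides. For
this we use Matiyasevich's theorem and a zero test by a product of
differences. That test was used by Boiret, Pi\'orkowski and Schmude
\cite{BPS} for register automata, and by Xiao and Sun \cite{XS}, with pairs
of Church numerals, in their undecidability proof. For the second theorem, we
replace large types and environments by tables indexed by a type variable,
and let each identity check that the indices behave as intended.

The paper is organized in the following way. Sections~\ref{sec-models}
and~\ref{sec-terms} introduce the models and the calculus.
Section~\ref{sec-tools} contains three constructions on terms. The two
theorems are proved in Sections~\ref{sec-width} and~\ref{sec-order}, and are
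applied to recursion schemes and logic programs in Section~\ref{sec-appl}.

\emph{Some notation.} Application is written $fx$ and associates to the
left, and $g\circ f$ stands for $\lambda x.g(fx)$. We use tuples
$\langle t_1,\ldots,t_n\rangle$, projections $\pi_i$ and abstraction over
tuples of variables as abbreviations.

\section{Stratified complete lattices}
\label{sec-models}

In this section we collect what we need from \cite{Es,ER}. Let $\kappa>0$
be an ordinal. Consider a complete lattice $(L,\leq)$ with preorderings
$\sqsubseteq_\alpha$, $\alpha<\kappa$. Write $=_\alpha$ for the equivalence
induced by $\sqsubseteq_\alpha$, and let
$(x]_\alpha=\{y: y=_\beta x \mbox{ for all }\beta<\alpha\}$. We call $L$ a
\emph{model} if the following hold.
\begin{itemize}
\item If $\alpha<\beta$ and $x\sqsubseteq_\beta y$, then $x=_\alpha y$.
\item If $x=_\alpha y$ for all $\alpha$, then $x=y$.
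\item Each $X\subseteq(x]_\alpha$ has a $\sqsubseteq_\alpha$-upper bound
$\bigsqcup_\alpha X$ in $(x]_\alpha$ which is below every such upper bound
with respect to both $\sqsubseteq_\alpha$ and $\leq$.
\item If $x_i\sqsubseteq_\alpha y_i$ for all $i\in I$, then
$\bigvee_i x_i\sqsubseteq_\alpha\bigvee_i y_i$.
\end{itemize}
These are the structures satisfying Ax1--Ax5 of \cite{Es}. For nonempty $X$,
the element $\bigsqcup_\alpha X$ does not depend on $x$. We write
$x\sqsubseteq y$ if $x=y$, or if for some $\alpha$ we have
$x\sqsubseteq_\alpha y$ but not $x=_\alpha y$.

The category $\Mod'_m$ consists of the models and the functions preserving
every $\sqsubseteq_\alpha$. Its subcategory $\Mod'_c$ has as objects the
models in which
\[
\textstyle\bigvee_{i\in I}\bigsqcup_\alpha\{x_{ij}:j\in J\}
\;=_\alpha\;\bigsqcup_\alpha\{\bigvee_{i\in I}x_{ij}:j\in J\}
\]
whenever $J$ is a nonempty linearly ordered set and each $(x_{ij})_{j\in J}$
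is a $\sqsubseteq_\alpha$-chain. Its morphisms are those which also preserve
$\bigsqcup_\alpha$ of nonempty $\sqsubseteq_\alpha$-chains up to $=_\alpha$,
for all $\alpha$.

\begin{thm}
\label{thm-known}
{\rm\cite[Sections 2--5]{Es}, \cite{ER}}
The following hold in $\Mod'_m$ and in $\Mod'_c$.
\begin{enumerate}
\item The category is cartesian closed. Products are cartesian products,
and $(L'\to L)$ is the set of all morphisms from $L'$ to $L$. In both, the
relations $\leq$, $\sqsubseteq_\alpha$ and the operations $\bigvee$,
$\bigsqcup_\alpha$ are pointwise.
\item Each morphism $g:L\to L$ has a $\sqsubseteq$-least pre-fixed point
$g^\dagger$, which is a fixed point. The map $g\mapsto g^\dagger$ is a
morphism $(L\to L)\to L$. Moreover,
$(g\circ f)^\dagger=g((f\circ g)^\dagger)$ for all $f:L\to L'$ and
$g:L'\to L$.
\item We have $g^\dagger=\bigvee_{\alpha<\kappa}z_\alpha$, where $z_\alpha$
is a member of the transfinite sequence that starts with
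$\bigvee_{\beta<\alpha}z_\beta$, applies $g$ at successor steps, and takes
$\bigsqcup_\alpha$ of the earlier members at limit steps.
\end{enumerate}
\end{thm}

\begin{expl}
\label{expl-lattices}
A complete lattice becomes an object of both categories if $\sqsubseteq_0$
is $\leq$ and the other preorderings are equality. When $\kappa=1$, every
model is a complete lattice under $\sqsubseteq_0$, and $\Mod'_m$ and
$\Mod'_c$ are equivalent to the ccc's of complete lattices with monotonic
and with continuous functions, respectively. In this case $g^\dagger$ is
the usual least fixed point.
\end{expl}

\begin{expl}
\label{expl-V}
{\rm\cite{Es,RW}}
Let $\kappa=\omega_1$ and let $V$ be the chain
\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0
\qquad(\alpha<\omega_1).
\]
The level of $F_\alpha$ and $T_\alpha$ is $\alpha$, and that of $0$ is
$\omega_1$. Put $x\sqsubseteq_\alpha y$ if $x=y$, or both levels exceed
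$\alpha$, or both levels are at least $\alpha$ and $x=F_\alpha$ or
$y=T_\alpha$. Then $V$ is a model. The connectives $\vee$, $\wedge$ and
$\neg$ are morphisms of $\Mod'_m$, where $\neg F_\alpha=T_{\alpha+1}$,
$\neg T_\alpha=F_{\alpha+1}$ and $\neg0=0$.
\end{expl}

We will use the following form of fixed point induction.

\begin{lem}
\label{lem-induction}
Suppose that $g:L\to L$ is a morphism and $W\subseteq L$ is closed under
$g$, under $\bigvee$ of arbitrary subsets, and under each
$\bigsqcup_\alpha$ of nonempty subsets, whenever it is defined. Then
$g^\dagger\in W$.
\end{lem}

{\sl Proof.}
We use Theorem~\ref{thm-known}(3). If $z_\beta\in W$ for all
$\beta<\alpha$, then $\bigvee_{\beta<\alpha}z_\beta\in W$. By transfinite
induction, the whole sequence starting with this element lies in $W$, so
that $z_\alpha\in W$. Thus $W$ contains all $z_\alpha$ and their supremum.
\eop

Let $\Bool$ be the lattice $\{\bot,\true,\false,\top\}$, with $\true$ and
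$\false$ incomparable, viewed as a model. For a model $L$, let
$\cond_L:\Bool\times L\times L\to L$ be the doubly strict conditional, whose
value at $(b,x,y)$ is
\[
\textstyle\bot,\quad x,\quad y,\quad\bigsqcup_0L
\qquad\mbox{for}\qquad b=\bot,\ \true,\ \false,\ \top,
\]
respectively.

\begin{lem}
The function $\cond_L$ is a morphism of $\Mod'_m$, and of $\Mod'_c$ when
$L$ is an object of $\Mod'_c$.
\end{lem}

{\sl Proof.}
For fixed $b$, the function is a constant or a projection. It preserves
$\sqsubseteq_0$ since $\bot\sqsubseteq_0x\sqsubseteq_0\bigsqcup_0L$ for all
$x\in L$. It preserves $\sqsubseteq_\alpha$ for $\alpha>0$ since on $\Bool$
this relation is equality. Finally, each nonempty
$\sqsubseteq_\alpha$-chain of triples has a nonempty final segment on which
$b$ is constant. Passing to this segment changes neither
$\bigsqcup_\alpha$ of the chain nor $\bigsqcup_\alpha$ of its image.
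\eop

\section{Terms and identities}
\label{sec-terms}

We use the simply typed lambda calculus as the language of ccc's
\cite{LS}. A \emph{signature} $\Sigma$ consists of finitely many base types
and finitely many typed constants. It may be empty. \emph{Types} are formed
from the base types, type variables and $\one$ by $\times$ and $\to$. The
types of the constants of $\Sigma$ contain no type variables. Base types,
type variables and $\one$ have \emph{order} $0$, and
\[
\ord(\sigma\times\tau)=\max\{\ord(\sigma),\ord(\tau)\},\qquad
\ord(\sigma\to\tau)=\max\{\ord(\sigma)+1,\ord(\tau)\}.
\]
The terms of the calculus $\Lambda_\Sigma$ are formed from typed variables,
the constants of $\Sigma$, the empty tuple and constants
$Y_\tau:(\tau\to\tau)\to\tau$ by application, abstraction, pairing and the
two projections. We write $\bot_\tau$ for $Y_\tau(\lambda z.z)$. The calculus
$\Lambda^\cond_\Sigma$ has in addition a base type $\Bool$ and constants
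$\true,\false:\Bool$ and $\cond_\tau:\Bool\to\tau\to\tau\to\tau$.

An \emph{identity} $s=t$ is a pair of terms of the same type. We write
$E\vdash s=t$ if $s=t$ can be derived from $E$ in the equational logic of
ccc's. Thus we may use the $\beta\eta$-laws for $\to$, $\times$ and $\one$,
the rules expressing that equality is a congruence, and substitution of
types for type variables and of terms for free variables. There is no
induction rule, and no property of $Y$ or $\cond$ is built in. A finite set
of identities is equivalent to a single identity, obtained by forming the
tuples of the left and of the right sides.

A \emph{standard interpretation} consists of an ordinal $\kappa>0$, one of
the categories $\Mod'_m$ and $\Mod'_c$, an object for each base type of
$\Sigma$, and an element of the appropriate object for each constant of
$\Sigma$. The constant $Y_\tau$ denotes $g\mapsto g^\dagger$, and $\Bool$,
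$\true$, $\false$, $\cond$ have the meaning given in
Section~\ref{sec-models}. An identity is \emph{valid} in the interpretation
if its sides have equal values under every assignment of objects to the type
variables and of elements to the variables. Consequences of valid identities
are valid.

We let $\Fix$ and $\Comp$ denote the fixed point and composition identities
\[
Yf=f(Yf),\qquad\qquad Y(g\circ f)=g(Y(f\circ g)),
\]
and we let $\Cond$ denote the set of the four identities
\begin{gather*}
\cond\,\true\,x\,y=x,\qquad\cond\,\false\,x\,y=y,\qquad
\cond\,b\,f\,g=\lambda x.\,\cond\,b\,(fx)\,(gx),\\
\cond\,b\,\langle x,x'\rangle\,\langle y,y'\rangle
=\langle\cond\,b\,x\,y,\ \cond\,b\,x'\,y'\rangle,
\end{gather*}
all with their most general types. Clearly $\Comp\vdash\Fix$. These
identities are valid in every standard interpretation by
Theorem~\ref{thm-known}. For the last two, note that in a product or an
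exponential $L$, the elements $\bot$ and $\bigsqcup_0L$ are formed pointwise.

We will consider two conditions on a set $E$ of identities.
\begin{itemize}
\item $E$ has \emph{finite width} if only finitely many variables, free or
bound, occur in $E$, and the subterms of the members of $E$ have only
finitely many types.
\item $E$ is \emph{bounded} if there is a number $k$ such that each member of
$E$ contains at most $k$ type variables, and the types of all its subterms
have order at most $k$.
\end{itemize}

\begin{expl}
The power identities $Y(f^n)=Yf$, $n\geq1$, form a set of finite width. The
commutative identities of {\rm\cite{Es}} form a bounded set which is not of
finite width, since they involve all finite powers of an object.
\end{expl}

\section{Enumeration and selection}
\label{sec-tools}

The results of this section hold for both calculi. We fix a type variable
$Z$ and a variable $c:Z\to Z\to Z$, and think of terms of type $Z$ as binary
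trees. For $w\in\{0,1\}^*$ and terms $U,u$ of type $Z$, we define the
relation $U\rhd_wu$, read `$u$ occurs in $U$ at address $w$'. When $w$ is
empty, it means that $\Fix\vdash U=u$. For $i\in\{0,1\}$, we let
$U\rhd_{iw}u$ if there are terms $U_0,U_1$ with $\Fix\vdash U=c\,U_0\,U_1$
and $U_i\rhd_wu$. It is clear that $U\rhd_wu$ and $u\rhd_{w'}u'$ imply
$U\rhd_{ww'}u'$.

Since $Z$ is a type variable, an identity between two trees can be
specialized to any given address.

\begin{lem}
\label{lem-select}
Suppose that $t,t':\rho$ are closed terms in which $Z$ does not occur, and
$b:\rho\to Z$ is a variable. If $U\rhd_wb\,t$ and $U'\rhd_wb\,t'$, then
$\{\Fix,\ U=U'\}\vdash t=t'$.
\end{lem}

{\sl Proof.}
Let $w=w_1\cdots w_n$. Let $\theta$ be the substitution that replaces $Z$ by
$\rho^{n+1}$, with components numbered $0,\ldots,n$, and replaces $b$ and $c$
by
\[
\lambda x.\langle x,\ldots,x\rangle
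\qquad\mbox{and}\qquad
\lambda y_0y_1.\langle\pi_1y_{w_1},\ldots,\pi_ny_{w_n},\pi_ny_0\rangle.
\]
Then $\pi_{i-1}((c\,U_0\,U_1)\theta)=\pi_i(U_{w_i}\theta)$ for
$1\leq i\leq n$ and all terms $U_0,U_1$. Applying this $n$ times, we derive
$\pi_0(U\theta)=\pi_n((b\,t)\theta)=t$ from $\Fix$. In the same way,
$\pi_0(U'\theta)=t'$. But $U\theta=U'\theta$ is an instance of $U=U'$.
\eop

By a \emph{grammar} we mean a finite set of \emph{sorts} $s$, each with a
type $|s|$, together with a finite set of \emph{rules}. A rule with argument
sorts $s_1,\ldots,s_r$, $r\geq0$, and result sort $s$ is a closed term
$g:|s_1|\to\cdots\to|s_r|\to|s|$. The types may contain $Z$. The sets $G_s$
of \emph{generated terms} are the least sets such that
$g\,u_1\cdots u_r\in G_s$ for each such rule and all $u_i\in G_{s_i}$.

\begin{lem}
\label{lem-enum}
For each grammar there are terms $\All_s:(|s|\to Z)\to Z$, with no free
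variable other than $c$, which have the following properties.
\begin{enumerate}
\item For each $u\in G_s$ there is an address $w$ such that
$\All_s\,K\rhd_wK\,u$ for all terms $K:|s|\to Z$.
\item Fix a standard interpretation and an assignment. If $K\,u$ and $K'u$
have the same value for all $u\in G_s$, then $\All_s\,K$ and $\All_s\,K'$
have the same value.
\end{enumerate}
\end{lem}

{\sl Proof.}
Let $F$ be a variable of type $\prod_s((|s|\to Z)\to Z)$, with components
$F_s$. For a rule $g$ as above and a variable $h:|s|\to Z$, let
\[
A_g=F_{s_1}(\lambda x_1.\,F_{s_2}(\lambda x_2.\cdots
F_{s_r}(\lambda x_r.\,h(g\,x_1\cdots x_r))\cdots)),
\]
so that $A_g=h\,g$ when $r=0$. If $g_1,\ldots,g_m$ are the rules with result
sort $s$, let
\[
\Phi_s=\lambda h.\ c\,A_{g_1}(c\,A_{g_2}(\cdots(c\,A_{g_m}\bot_Z)\cdots)).
\]
Let $\Phi=\lambda F.\langle\Phi_s\rangle_s$, and let $\All_s$ be the
component of $Y\Phi$ with index $s$.

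We prove (1) by induction on the generation of $u=g_j\,u_1\cdots u_r$. By
$\Fix$, the term $A_{g_j}$, with $Y\Phi$ in place of $F$ and $K$ in place of
$h$, occurs in $\All_s\,K$ at address $1^{j-1}0$. Let $w_i$ be the address
provided for $u_i$ by the induction hypothesis. Using the hypothesis for
$u_1,\ldots,u_r$ in turn, we find $K\,u$ at address $1^{j-1}0w_1\cdots w_r$.

For (2), let $D_s$ be the set of values of the terms in $G_s$. Let $W$ be the
set of those elements $F$ of the model denoted by the above product type
such that, for each $s$, we have $F_sh=F_sh'$ whenever $h$ and $h'$ agree on
$D_s$. Since $\bigvee$ and $\bigsqcup_\alpha$ are pointwise, $W$ is closed
under these operations. We show that $W$ is closed under $\Phi$. Let
$F\in W$, let $h,h'$ agree on $D_s$, and let $g$ be a rule with result sort
$s$. We claim that for $0\leq i\leq r$ and all
$a_1\in D_{s_1},\ldots,a_i\in D_{s_i}$, the value of
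\[
F_{s_{i+1}}(\lambda x_{i+1}.\cdots
F_{s_r}(\lambda x_r.\,h(g\,a_1\cdots a_i\,x_{i+1}\cdots x_r))\cdots)
\]
does not change when $h$ is replaced by $h'$. For $i=r$ this holds because
$g\,a_1\cdots a_r\in D_s$. If it holds for $i+1$, then the two arguments of
$F_{s_{i+1}}$ agree on $D_{s_{i+1}}$, so that it holds for $i$ since
$F\in W$. The case $i=0$ shows that $\Phi F\in W$. By
Lemma~\ref{lem-induction}, the value of $Y\Phi$ is in $W$, proving (2).
\eop

For a type $\sigma$, let $N_\sigma=(\sigma\to\sigma)\to\sigma\to\sigma$ be
the type of the Church numerals $\overline n=\lambda fx.f^nx$. Addition and
multiplication of numerals are definable at the type $N_\sigma$, and hence so
is each polynomial with nonnegative integer coefficients. We let
\[
N=N_Z\qquad\mbox{and}\qquad M=N_{N\times N\times N}.
\]
The next lemma is a variant of the zero test of \cite{BPS,XS}.

\begin{lem}
\label{lem-zero}
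Suppose that $D$ is a polynomial in $r$ variables with integer coefficients.
There are closed terms $P^+,P^-:M\to\cdots\to M\to N$ such that for all
natural numbers $a_1,\ldots,a_r$, the terms
$P^\pm\,\overline{a_1}\cdots\overline{a_r}$ are $\beta\eta$-equal to numerals
$\overline{n^\pm}$, and
\[
n^+\neq n^-\quad\Longleftrightarrow\quad D(a_1,\ldots,a_r)=0.
\]
\end{lem}

{\sl Proof.}
Write $D^2$ as the difference of two polynomials with nonnegative
coefficients, and let $p,q$ be their values at $a_1,\ldots,a_r$. Thus
$0\leq p-q\leq p$. From the arguments we can compute $\overline p$ and
$\overline q$ at the type $M$. A numeral of type $M$ iterates any map on
triples of type $N\times N\times N$. Iterating the successor on the first
component, we obtain $\overline p$ and $\overline q$ also at the type $N$.
Now iterate the map
\[
\langle u,v,j\rangle\ \mapsto\ \langle up+vj,\ uj+vp,\ j+1\rangle
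\]
$p$ times, starting with $\langle1,0,q+1\rangle$, and let $P^+$ and $P^-$
return the first and the second component of the result. Each step
multiplies $u-v$ by $p-j$, so that
\[
n^+-n^-=\prod_{i=1}^{p}(p-q-i).
\]
Since $0\leq p-q\leq p$, the product is nonzero iff $p-q=0$.
\eop

\section{Identities of finite width}
\label{sec-width}

We can now prove our first theorem. Note that when $E$ does not involve the
conditional, neither does the identity $e$.

\begin{thm}
\label{thm-width}
Suppose that $E$ is an r.e.\ set of identities of finite width in
$\Lambda_\Sigma$ or in $\Lambda^\cond_\Sigma$. Then there is an identity $e$
of the same calculus such that every member of $E$ is derivable from $e$,
and $e$ is valid in exactly those standard interpretations in which $E$ is
valid.
\end{thm}

{\sl Proof.}
Let $\vec x=x_1,\ldots,x_m$ list the variables occurring in $E$, and let
$\Theta$ be the set of types of the subterms of $E$. Call a term
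\emph{admissible} if all its variables are in the list and all its subterms
have types in $\Theta$. Only finitely many constants are admissible. We
choose $Z$ so that it does not occur in $E$.

First we describe the admissible terms by a grammar. For an admissible
$t:\tau$, let $\hat t$ be the closed term $\lambda\vec x.t$, and let
$\hat\tau$ be its type. The admissible terms are built by finitely many
typed formation rules $R_1,\ldots,R_l$. These are the variables and
constants, including the empty tuple, and the instances of application,
pairing, projection and abstraction over some $x_i$ whose types lie in
$\Theta$. If $R_j$ has $r$ arguments, where $r\leq2$, let
\[
H_j=\lambda y_1\cdots y_r.\,\lambda\vec x.\
R_j(y_1\vec x,\ldots,y_r\vec x).
\]
In the case of abstraction this reads
$\lambda y.\lambda\vec x.\lambda x_i.\,y\vec x$, where the occurrence of
$x_i$ in $y\vec x$ is bound by the inner abstraction. If
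$t=R_j(t_1,\ldots,t_r)$, then $H_j\,\hat t_1\cdots\hat t_r$ is $\beta$-equal
to $\hat t$. Using the injective polynomial $J(a,b)=(a+b)^2+a$, we define the
code of this term as
\[
\#t=J(j,J(\#t_1,\#t_2)),
\]
where a missing argument contributes $0$. The coding is computable and
injective.

Our grammar has a sort of type $\hat\tau\times M$ for each $\tau\in\Theta$.
For each $R_j$ it has a rule which applies $H_j$ to the first components of
its arguments and the above polynomial to the second components. Up to
$\beta\eta$-equality, the generated terms of the sort associated with $\tau$
are then exactly the pairs $\langle\hat t,\overline{\#t}\rangle$ with
$t:\tau$ admissible. We add a sort of type $M$, whose rules are zero and
successor.

Now fix $\tau\in\Theta$ and let $E_\tau$ be the set of identities of type
$\tau$ in $E$. The set of all pairs $(\#t,\#t')$ with $t=t'$ in $E_\tau$ is
r.e. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat},
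there is a polynomial $D$ with integer coefficients such that for all
admissible $t,t':\tau$,
\begin{equation}
\label{eq-dioph}
(t=t')\in E_\tau\quad\Longleftrightarrow\quad
\exists n_1,\ldots,n_r\in\mathbb N\ \ D(\#t,\#t',n_1,\ldots,n_r)=0.
\end{equation}
Add to the grammar a sort $s$ with a single rule that forms tuples, so that
the terms in $G_s$ are, up to $\beta\eta$-equality, exactly the
\emph{candidates}
\[
d=\langle\langle\hat t,\overline{\#t}\rangle,\
\langle\hat t',\overline{\#t'}\rangle,\
\overline{n_1},\ldots,\overline{n_r}\rangle,
\]
where $t,t':\tau$ are admissible and the $n_i$ are natural numbers. Let
$P^\pm$ be the terms provided for $D$ by Lemma~\ref{lem-zero}, let
$b:\hat\tau\to Z$ be a variable, and define
\[
K^\pm=\lambda\langle\langle u,a\rangle,\langle u',a'\rangle,
z_1,\ldots,z_r\rangle.\
(P^\pm a\,a'z_1\cdots z_r)\ (c\,(b\,u))\ (Y(c\,(b\,u'))).
\]
Let $e_\tau$ be the identity
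\[
\All_s\,K^+=\All_s\,K^-.
\]
For a candidate $d$ as above, let $S=Y(c\,(b\,\hat t'))$. From $\Fix$ we
derive
\begin{equation}
\label{eq-comb}
K^\pm d=(c\,(b\,\hat t))^{n^\pm}S
\qquad\mbox{and}\qquad
S=c\,(b\,\hat t')\,S,
\end{equation}
where $n^+\neq n^-$ iff $D(\#t,\#t',n_1,\ldots,n_r)=0$. Thus $K^\pm d$ is an
infinite list consisting of $n^\pm$ copies of $b\,\hat t$ followed by copies
of $b\,\hat t'$.

\emph{Claim 1. Each member of $E_\tau$ is derivable from $\Fix$ and
$e_\tau$.}

Let $t=t'$ be in $E_\tau$. By (\ref{eq-dioph}) there is a candidate $d$ for
$t,t'$ with $n^+\neq n^-$, say $n=n^-<n^+$. By (\ref{eq-comb}),
\[
K^+d\rhd_{1^n0}b\,\hat t\qquad\mbox{and}\qquad K^-d\rhd_{1^n0}b\,\hat t'.
\]
By Lemma~\ref{lem-enum}(1), there is a common address $w$ with
$\All_s\,K^\pm\rhd_wK^\pm d$. Lemma~\ref{lem-select}, applied at the address
$w1^n0$, yields $\hat t=\hat t'$. Applying both sides to $\vec x$, we obtain
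$t=t'$. The case $n^+<n^-$ is symmetric.

\emph{Claim 2. If $E_\tau$ is valid in a standard interpretation, then so is
$e_\tau$.}

Fix an assignment. By Lemma~\ref{lem-enum}(2), it suffices to show that
$K^+d$ and $K^-d$ have the same value for each candidate $d$. If $n^+=n^-$,
this is clear from (\ref{eq-comb}). Otherwise $t=t'$ is in $E_\tau$ by
(\ref{eq-dioph}), so that $\hat t$ and $\hat t'$ have the same value. By
(\ref{eq-comb}), both $K^+d$ and $K^-d$ then have the value of $S$.

Finally, let $e$ combine $\Fix$ and the identities $e_\tau$,
$\tau\in\Theta$. By Claim~1, $E$ is derivable from $e$, and hence valid
wherever $e$ is. The converse holds by Claim~2.
\eop

\section{Identities of bounded order}
\label{sec-order}

In this section we work in $\Lambda^\cond_\Sigma$ and reduce bounded sets to
sets of finite width. We fix a number $k$ and $k$ type variables. These type
variables, the base types of $\Sigma$ and the type $\Bool$ will be called
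\emph{atoms}. A \emph{$k$-term} is a closed term such that the types of all
its subterms are built from the atoms and $\one$ and have order at most $k$.

Let $Q$ be a new type variable, and let
\[
o:Q,\qquad\nx:Q\to Q,\qquad\eq:Q\to Q\to\Bool
\]
be variables. We use the terms $q_i=\nx^i\,o$ as indices of tables. For
$n\geq1$, let $H_n$ consist of the equations
\[
\eq\,q_i\,q_i=\true,\qquad\eq\,q_i\,q_j=\false\qquad(i,j<n,\ i\neq j).
\]
We write $s\approx_nt$ if $s=t$ is derivable from $\Comp$, $\Cond$ and $H_n$
when $Q$ is treated as a base type and $o,\nx,\eq$ as constants. We write
$s\approx t$ if this holds for some $n$, and hence for all larger $n$. Each
time that we assert $s\approx t$ below, a suitable $n$ can be read off from
the construction.

We rely on two familiar devices: the encoding of types as retracts of a
single type, and the passing of environments. Call $\sigma$ a
\emph{retract} of $\tau$ if there are terms $\enc:\sigma\to\tau$ and
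$\dec:\tau\to\sigma$, with free variables among $o,\nx,\eq$, such that
$\dec\circ\enc\approx\id$. Retractions compose and are preserved by products.
They are also preserved by the formation of function types, by means of the
maps $f\mapsto\enc\circ f\circ\dec$ and $g\mapsto\dec\circ g\circ\enc$.

Let $A$ be the product of all atoms, and define
\[
W_0=A,\qquad U_j=Q\to W_j,\qquad W_{j+1}=U_j\to A,\qquad U=U_k.
\]

\begin{lem}
\label{lem-retract}
Each type $\tau$ of order at most $j$ built from the atoms and $\one$ is a
retract of $U_j$. The terms $\enc$ and $\dec$ can be computed from $\tau$ and
$j$, and contain no constants other than $\cond_{W_i}$ and $Y_{W_i}$ for
$i\leq j$, and $Y_a$ for atoms $a$.
\end{lem}

{\sl Proof.}
Each atom is a retract of $A$: fill the other components with $\bot$. For
each $m\geq0$, the type $W_j^m$ is a retract of $U_j$, by
\begin{eqnarray*}
\enc\,\langle y_0,\ldots,y_{m-1}\rangle
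&=&\lambda p.\ \cond\,(\eq\,q_0\,p)\,y_0\,
(\cdots(\cond\,(\eq\,q_{m-1}\,p)\,y_{m-1}\,\bot)\cdots),\\
\dec\,r&=&\langle r\,q_0,\ldots,r\,q_{m-1}\rangle.
\end{eqnarray*}
It thus suffices to show that $\tau$ is a retract of some $W_j^m$. We argue
by induction on $j$. If $j=0$, then $\tau$ is isomorphic to a product of
atoms and we are done. Let $j>0$. By the $\beta\eta$-isomorphisms
\[
\sigma\to(\rho\times\rho')\cong(\sigma\to\rho)\times(\sigma\to\rho'),\qquad
\sigma\to(\sigma'\to\rho)\cong(\sigma\times\sigma')\to\rho,
\]
together with $(\sigma\to\one)\cong\one$ and $a\cong(\one\to a)$, the type
$\tau$ is isomorphic to a finite product of types $\sigma\to a$, where $a$ is
an atom and $\ord(\sigma)<j$. By the induction hypothesis each such $\sigma$
is a retract of $U_{j-1}$. Hence each factor is a retract of
$U_{j-1}\to A=W_j$.
\eop

From now on, $\enc_\tau:\tau\to U$ and $\dec_\tau:U\to\tau$ denote the terms
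obtained for $j=k$. We use them to bound the number of types.

\begin{lem}
\label{lem-types}
There is a finite set $\Theta$ of types, closed under subexpressions, with
the following property. From each $k$-term $t:\tau$ one can compute a term
$v$ with $v\approx\enc_\tau t$, such that the free variables of $v$ are among
$o,\nx,\eq$ and all subterms of $v$ have types in $\Theta$.
\end{lem}

{\sl Proof.}
By the last two identities of $\Cond$ and the $\eta$-laws, each
$\cond_\sigma$ in $t$ can be expressed using only the constants $\cond_a$,
where $a$ is an atom. Next, by $\Comp$,
\[
Y_\sigma f\ \approx\ Y_\sigma(\dec_\sigma\circ\enc_\sigma\circ f)
\ \approx\ \dec_\sigma(Y_U(\enc_\sigma\circ f\circ\dec_\sigma)).
\]
So we may replace each $Y_\sigma$ in $t$ by
$\lambda f.\,\dec_\sigma(Y_U(\enc_\sigma\circ f\circ\dec_\sigma))$. Let $t'$
be the result of both replacements, and let $v$ be the $\beta$-normal form of
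$\enc_\tau t'$. Here all constants, including $Y$, are treated as inert, so
that the normal form exists and is computable. Clearly
$v\approx\enc_\tau t$.

The term $v$ has type $U$. By Lemma~\ref{lem-retract} and since $\Sigma$ is
finite, its free variables and constants belong to a finite set which does
not depend on $t$. By the subformula property of normal terms
\cite[Chapter 10]{GLT}, the type of each subterm of $v$ is a subexpression of
$U$ or of the type of a member of this set. Let $\Theta$ consist of these
subexpressions and $\one$.
\eop

The term $v$ may still need many bound variables. We store their values in
tables.

\begin{lem}
\label{lem-vars}
There is a finite set of variables and a finite set of types with the
following property. From each $k$-term $t:\tau$ one can compute a term
$\tilde t$ with $\tilde t\approx\enc_\tau t$, such that all variables of
$\tilde t$ and the types of all its subterms belong to these sets.
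\end{lem}

{\sl Proof.}
Let $v$ and $\Theta$ be as in Lemma~\ref{lem-types}. Take a variable $p:Q$
and, for each $\sigma\in\Theta$, variables $r_\sigma:Q\to\sigma$ and
$y_\sigma:\sigma$, all distinct from each other and from $o,\nx,\eq$. Rename
the bound variables of $v$ as $x_0,\ldots,x_{m-1}$, distinct from all of
these. The type $\sigma_i$ of $x_i$ is in $\Theta$. For each subterm $u$ of
$v$ we define a term $u^\circ$. Writing $\sigma$ for $\sigma_i$, let
\begin{eqnarray*}
x_i^\circ&=&r_\sigma\,q_i,\\
(\lambda x_i.u)^\circ&=&\lambda y_\sigma.\,(\lambda r_\sigma.u^\circ)\,r',
\quad\mbox{where}\quad
r'=\lambda p.\ \cond\,(\eq\,q_i\,p)\,y_\sigma\,(r_\sigma\,p).
\end{eqnarray*}
The translation fixes the constants and $o,\nx,\eq$, and commutes with
application, pairing and the projections.

Let $\theta$ substitute $r_{\sigma_j}q_j$ for each free $x_j$. We prove by
induction that $u^\circ\approx_nu\theta$ for $n\geq m$. Only abstraction
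needs an argument. By the induction hypothesis and $\beta$-conversion,
\[
(\lambda x_i.u)^\circ\ \approx_n\ \lambda y_\sigma.\,(u\theta)[r'/r_\sigma].
\]
In $u\theta$, the variable $r_\sigma$ occurs only in the subterms
$r_\sigma q_j$ introduced by $\theta$. By $H_n$ and $\Cond$ we have
$r'q_i\approx_ny_\sigma$, and $r'q_j\approx_nr_\sigma q_j$ for $j\neq i$.
Hence the right side is $\approx_n$-equal to
$\lambda y_\sigma.\,u[y_\sigma/x_i]\theta$, which is $(\lambda x_i.u)\theta$.

Since no $x_j$ is free in $v$, the term $\tilde t=v^\circ$ satisfies
$\tilde t\approx v\approx\enc_\tau t$. Its variables are among
$o,\nx,\eq,p$ and the $r_\sigma,y_\sigma$. By inspection of the translation,
the types of its subterms lie in a finite set determined by $\Theta$.
\eop

Even when $s=t$ is valid, the identity $\tilde s=\tilde t$ may fail, since an
assignment need not satisfy $H_n$. However, $H_n$ consists of finitely many
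Boolean tests, which a term can carry out. For $u:U$, let
\[
C_{ii}[u]=\cond\,(\eq\,q_i\,q_i)\,u\,\bot_U,\qquad
C_{ij}[u]=\cond\,(\eq\,q_i\,q_j)\,\bot_U\,u\quad(i\neq j),
\]
and let $T_n[u]$ be obtained by nesting all the contexts $C_{ij}$, $i,j<n$,
around $u$ in some fixed order. Clearly $T_n[u]\approx_nu$.

\begin{prop}
\label{prop-reduction}
There is a computable map assigning to each identity $s=t$ between $k$-terms
an identity $s^*=t^*$, such that the following hold.
\begin{enumerate}
\item The set of all identities $s^*=t^*$ has finite width.
\item $s=t$ is derivable from $\Comp$, $\Cond$ and $s^*=t^*$.
\item If $s=t$ is valid in a standard interpretation, then so is $s^*=t^*$.
\end{enumerate}
\end{prop}

{\sl Proof.}
Let $\tau$ be the type of $s$ and $t$. Compute $n\geq1$ with
\[
\tilde s\approx_n\enc_\tau s,\qquad\tilde t\approx_n\enc_\tau t,\qquad
\dec_\tau\circ\enc_\tau\approx_n\id,
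\]
and let $s^*=T_n[\tilde s]$ and $t^*=T_n[\tilde t]$. The contexts $T_n$
contribute only finitely many types and variables altogether, so that (1)
follows from Lemma~\ref{lem-vars}.

To prove (2), let $\theta$ replace $Q$ by $\Bool^n$, and $o,\nx,\eq$ by the
closed terms given by
\begin{eqnarray*}
o&=&\langle\true,\false,\ldots,\false\rangle,\\
\nx\,\langle y_0,\ldots,y_{n-1}\rangle
&=&\langle\false,y_0,\ldots,y_{n-2}\rangle,\\
\eq\,\langle y_0,\ldots,y_{n-1}\rangle\,\langle z_0,\ldots,z_{n-1}\rangle
&=&\cond\,y_0\,z_0\,(\cdots(\cond\,y_{n-1}\,z_{n-1}\,\false)\cdots).
\end{eqnarray*}
For $i<n$, the term $q_i\theta$ reduces to the tuple having $\true$ in
position $i$ and $\false$ elsewhere. Thus $\theta$ turns the equations $H_n$
into consequences of $\Cond$. It follows that whenever $u\approx_nu'$, the
identity $u\theta=u'\theta$ is derivable from $\Comp$ and $\Cond$. Now
$s\approx_n\dec_\tau s^*$ and $t\approx_n\dec_\tau t^*$, and $\theta$ does not
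affect $s$ or $t$. Using an instance of $s^*=t^*$, we derive
\[
s=(\dec_\tau s^*)\theta=(\dec_\tau t^*)\theta=t.
\]

To prove (3), fix an assignment. Suppose first that it satisfies $H_n$. Since
$\Comp$ and $\Cond$ are valid, terms related by $\approx_n$ have equal
values. Hence $s^*$ and $t^*$ have the values of $\enc_\tau s$ and
$\enc_\tau t$, which are equal by assumption. Suppose now that the assignment
violates $H_n$, and consider the outermost context $C_{ij}$ in $T_n$ whose
test does not have the prescribed value. The test evaluates to the opposite
truth value, to $\bot$, or to $\top$. In each case the value of $C_{ij}[u]$
does not depend on $u$. So $s^*$ and $t^*$ have the same value again.
\eop

We are ready to prove our main result.

\begin{thm}
\label{thm-order}
Suppose that $E$ is a bounded r.e.\ set of identities of
$\Lambda^\cond_\Sigma$. Then there is an identity $e$ of
$\Lambda^\cond_\Sigma$ such that every member of $E$ is derivable from $e$,
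and $e$ is valid in exactly those standard interpretations in which $E$ is
valid.
\end{thm}

{\sl Proof.}
Abstracting the free variables of an identity raises the order by at most
one. After doing so and renaming the type variables, we may assume that $E$
consists of identities between $k$-terms, for some $k$. By
Proposition~\ref{prop-reduction}, the set $E^*$ of all identities $s^*=t^*$
with $s=t$ in $E$ is r.e.\ and has finite width. Let $e^*$ be the identity
provided for $E^*$ by Theorem~\ref{thm-width}, and let $e$ combine $e^*$,
$\Comp$ and $\Cond$.

From $e$ we derive $E^*$, and then $E$ by
Proposition~\ref{prop-reduction}(2). In particular, $E$ is valid wherever $e$
is. Conversely, if $E$ is valid in a standard interpretation, then so is
$E^*$ by Proposition~\ref{prop-reduction}(3), and hence so are $e^*$ and $e$.
\eop

\begin{remark}
{\rm
Theorems~\ref{thm-width} and~\ref{thm-order} also hold, with the same
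identities $e$, for pointed cpo's and continuous functions, with the flat
Booleans and the strict conditional. In the proofs,
Lemma~\ref{lem-induction} is then replaced by Scott induction.
}
\end{remark}

\section{Recursion schemes and logic programs}
\label{sec-appl}

We start with a general criterion.

\begin{cor}
\label{cor-criterion}
Suppose that $\mathcal K$ is a class of standard interpretations and $F$ is a
bounded decidable set of identities. The following conditions are equivalent.
\begin{enumerate}
\item The members of $F$ that are valid in $\mathcal K$ form an r.e.\ set.
\item There is a finite set $Ax$ of identities of $\Lambda^\cond_\Sigma$,
valid in $\mathcal K$, such that a member of $F$ is valid in $\mathcal K$ iff
it is derivable from $Ax$.
\end{enumerate}
If $F$ has finite width and lies in $\Lambda_\Sigma$, then $Ax$ may be chosen
in $\Lambda_\Sigma$.
\end{cor}

{\sl Proof.}
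The consequences of a finite set are r.e., so that (2) implies (1). For the
converse, apply Theorem~\ref{thm-order} or Theorem~\ref{thm-width} to the set
of members of $F$ valid in $\mathcal K$.
\eop

Let $\Sigma$ be empty and let $X$ be a type variable. A \emph{recursion
scheme} is a finite system of equations $F_i=\lambda\vec x_i.t_i$,
$1\leq i\leq m$, whose types are built from $X$ by $\to$, with $F_1:X$. Each
$t_i$ is an applicative term of type $X$ in the nonterminals $F_j$, the
parameters $\vec x_i$ and terminals, which are variables of types
$X\to\cdots\to X$. The \emph{order} of the scheme is the largest order of
the type of a nonterminal. We identify the scheme with the term
\[
\pi_1(Y(\lambda\langle F_1,\ldots,F_m\rangle.\,
\langle\lambda\vec x_1.t_1,\ldots,\lambda\vec x_m.t_m\rangle)).
\]
A scheme unfolds to a possibly infinite and partial tree over the terminals.
Two schemes are \emph{equivalent} if they unfold to the same tree.

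It is well known that two schemes are equivalent iff they have the same value
under all continuous interpretations, see \cite{AC,Courcelle90}. It suffices
here to consider complete lattices: adjoin a greatest element to the cpo of
partial trees, and let each terminal return this element whenever it is one of
the arguments. By Example~\ref{expl-lattices}, equivalence thus coincides with
validity in $\Mod'_c$ for $\kappa=1$.

\begin{cor}
\label{cor-schemes}
There is a finite set $Ax$ of identities of the $\lambda Y$-calculus with
if-then-else, valid for continuous functions on complete lattices, such that
any two first-order recursion schemes $G,G'$ are equivalent iff
$Ax\vdash G=G'$. More generally, such a set exists for the schemes of order at
most $k$ iff their equivalence is decidable.
\end{cor}

{\sl Proof.}
An identity between schemes of order at most $k$ has one type variable, and
its subterms have types of order at most $k+2$. These identities therefore
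form a bounded decidable set. By Corollary~\ref{cor-criterion}, $Ax$ exists
iff equivalence is r.e. Inequivalence of schemes is r.e.\ at every order
\cite[Theorem 1.1]{XS}, so that this holds iff equivalence is decidable. For
$k=1$, equivalence reduces to the equivalence problem of deterministic
pushdown automata \cite{Courcelle78}, which is decidable \cite{Sen}.
\eop

The same set $Ax$ serves for all numbers and arities of terminals and
nonterminals. For first-order schemes in which these numbers and arities are
bounded, the last clause of Corollary~\ref{cor-criterion} gives axioms without
the conditional. For $k\geq4$ no set $Ax$ exists, since equivalence is
undecidable \cite[Theorem 1.1]{XS}.

We now turn to a non-monotonic example. Let $\Sigma$ have the base type $V$
and the constants $\vee,\wedge,\neg,F_0,T_0$, interpreted in $\Mod'_m$ as in
Example~\ref{expl-V}. The \emph{program terms} are built from variables of
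type $V$ by these connectives and by the formation of
\[
\pi_i(Y(\lambda\langle x_1,\ldots,x_n\rangle.\langle t_1,\ldots,t_n\rangle))
\]
from program terms $t_1,\ldots,t_n$. They describe finite propositional logic
programs with negation under the semantics of \cite{RW}, with nested modules
and with free variables standing for imported atoms.

\begin{cor}
\label{cor-programs}
There is a finite set of identities of $\Lambda^\cond_\Sigma$, valid in this
interpretation, from which all valid identities between program terms are
derivable.
\end{cor}

{\sl Proof.}
The identities between program terms form a bounded decidable set. By
Corollary~\ref{cor-criterion}, it suffices to show that their validity is
decidable. The set $V$ consists of two copies of $\omega_1$ and one further
point. Together with the connectives and the ternary relation
$x\sqsubseteq_\alpha y$, it is first-order interpretable in $(\omega_1,<)$.
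Hence the ordering $\sqsubseteq$ of $V^n$ is definable, and so is the
$\sqsubseteq$-least pre-fixed point of a definable function with parameters.
By induction, we can compute for each program term a formula defining the
function that it denotes. The claim follows since the first-order theory of
$(\omega_1,<)$ is decidable \cite{DMT}.
\eop

\begin{remark}
{\rm
Theorem~\ref{thm-order} is also informative when the valid identities are not
r.e. Consider any effective proof system that is sound for a class of
standard interpretations. It may use, for instance, fixed point induction or
transfinite induction on the strata. The members of a bounded decidable set of
identities that it proves form an r.e.\ set. Hence they can all be derived by
equational logic from one identity valid in that class.
}
\end{remark}

\section{Conclusion}

We have shown that over stratified complete lattices, every r.e.\ set of valid
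identities of finite width follows from one valid identity. In the presence of
if-then-else, the same holds for r.e.\ sets of bounded order with a bounded
number of type variables. For such fragments, the existence of a finite set of
valid axioms is thus equivalent to recursive enumerability. In particular,
such a set exists for first-order recursion schemes.

Several questions remain open. We do not know whether the conditional can be
avoided in Theorem~\ref{thm-order} when $E$ does not involve it, even in the
case of Corollary~\ref{cor-schemes}. Nor do we know whether the bounds on the
order and on the number of type variables are necessary. Finally, our axiom
for first-order schemes contains a Diophantine description of their
equivalence. It would be interesting to find a short list of natural
identities with the same consequences for these schemes.

\end{document}
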